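\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dfn}[1]{\emph{\bfseries #1}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Set}{\mathit{Set}}
\newcommand{\Sys}{\mathcal{S}}

\title{Honest Talk and Common Knowledge\\ in Acyclic Interaction Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study players who broadcast to the hyperarcs of a commonly known hypergraph, remember in order what they hear, and share no clock. Suppose that they may report their own observations, and may assert whatever they know about facts, about common knowledge, and about what groups can achieve by further talk. This rule is circular, since what is known depends on what may be said. We prove that it has a model if and only if the hypergraph is $\gamma$-acyclic in the sense of Fagin, and that the model is then unique and decidable. The same hypergraphs are exactly those in which, under every protocol, a group commonly knows just what follows from the messages addressed to all its members. They are also exactly those in which common knowledge is decidable under every finite-state protocol.
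\end{abstract}

\section{Introduction}

An \dfn{interaction structure} is a hypergraph whose vertices are players and whose hyperarcs are the groups within which a broadcast is possible. \citet{AWZ09} asked how this hypergraph affects what the players come to know, and when reasoning about their common knowledge becomes simple. Their messages are atomic facts. Messages that are epistemic formulas were left for further study.

Such messages raise a problem of existence. The natural rule is that a player may say whatever he knows. But he knows what holds in all histories that he considers possible, and these contain arbitrarily long conversations that he has not heard. Which conversations are possible depends in turn on what the speakers know. So the rule is an equation for the set of histories, and it is not clear that the equation has a solution. We show that this depends on the hypergraph.

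Consider three players $a,b,c$ and the structures
\[
H_1=\{ab,bc\},\quad H_2=\{ab,abc\},\quad H_3=\{ab,bc,ac\},\quad H_4=\{ab,bc,abc\},
\]
where $ab$ stands for $\{a,b\}$. In $H_3$ and $H_4$, player $b$ can make one private remark to $a$ and another to $c$. These two can then compare the remarks without his help, although neither has seen which came first. We shall use this to construct two remarks that justify each other, and derive a contradiction. In $H_1$ and $H_2$ this cannot happen. The general form of the distinction is \emph{$\gamma$-acyclicity}, introduced by \citet{Fag83} for database schemes. For graphs it means being a forest.

We assume throughout that a broadcast reaches all its recipients at once, that players remember the order of the messages they hear, and that there is no clock. Our main result, Theorem~\ref{thm:main}, is that each of the following properties is equivalent to $\gamma$-acyclicity.
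\begin{itemize}
\item Honest talk has a model. Here the players may assert any formula they know, in a language with operators for common knowledge and for what a group can achieve by talking. They may also send finite reports on their own observations.
\item Honest talk, in the same sense, has exactly one model, and truth in it is decidable.
\item Under every protocol, a group commonly knows just what follows from the messages addressed to all its members.
\item Under every protocol, common knowledge of a group inside a hyperarc is equivalent to one nested knowledge statement that mentions each member.
\item Under every finite-state protocol, truth of formulas is decidable.
\end{itemize}
The paradox uses the operator for achievement, but no reports. When any two hyperarcs share at most one player, in particular for graphs, the whole theorem also holds without reports.

Section~\ref{sec:prelim} fixes the framework. Section~\ref{sec:protocol} treats common knowledge under a given protocol. Section~\ref{sec:honest} treats honest talk, where the protocol itself has to be found. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:ext} lists what we leave unsettled.

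\section{Preliminaries}
\label{sec:prelim}

Fix a finite set $N$ of players and a set $H$ of non-empty subsets of $N$, the \dfn{hyperarcs}. A \dfn{group} is any non-empty subset of $N$. Each player $i$ owns a finite non-empty set $\At_i$ of facts, and these sets are disjoint. A \dfn{valuation} $V$ is a set of facts, and $V_i=V\cap\At_i$.

A \dfn{message} is a triple $(i,A,\kappa)$ with $i\in A\in H$, in which $i$ sends the \dfn{content} $\kappa$ to $A$. For now contents are arbitrary. A \dfn{history} $h$ consists of a valuation $V$ and a finite sequence of messages. We write $\varepsilon$ for the empty sequence and $hm$ for the result of appending $m$ to $h$.

For a group $G$ with $|G|\ge2$, the \dfn{view} $h_G$ is the subsequence of the messages sent to hyperarcs that contain $G$. The view $h_i=h_{\{i\}}$ of a single player consists of $V_i$ and the subsequence of the messages sent to hyperarcs that contain $i$. If $E\subseteq F$, then an $E$-view $u$ determines an $F$-view $u|F$, and we say that $u$ lies \dfn{over} $u|F$.

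We identify a protocol with the histories it allows. So a \dfn{system} is a prefix-closed set $\Sys$ of histories that contains every $(V,\varepsilon)$ and is \dfn{local}:
\[
\text{if } g\in\Sys,\ g_i=h_i \text{ and } h(i,A,\kappa)\in\Sys,\text{ then } g(i,A,\kappa)\in\Sys .
\]
A view \dfn{occurs} if it is a view of some history in $\Sys$. A system is \dfn{finite-state} if it uses finitely many messages and is a regular language, the valuation being read as the first letter.

Formulas are given by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid C_G\varphi \mid \Diamond_G\varphi ,
\]
where $p$ is a fact and $G$ a group. For $h,g\in\Sys$ let $h\sim_i g$ iff $h_i=g_i$, and let $\sim_G$ be the transitive closure of $\bigcup_{i\in G}\sim_i$. Facts and connectives are interpreted as usual, and
\begin{align*}
h\vDash C_G\varphi &\quad\text{iff}\quad g\vDash\varphi \text{ for all } g\in\Sys \text{ with } h\sim_G g,\\
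h\vDash \Diamond_G\varphi &\quad\text{iff}\quad hm_1\cdots m_k\vDash\varphi \text{ for some } hm_1\cdots m_k\in\Sys,\ k\ge 0,\\
&\qquad\quad\ \text{such that the senders of } m_1,\dots,m_k \text{ are in } G.
\end{align*}
So $\Diamond_G\varphi$ says that $G$ can bring about $\varphi$ while the others are silent. We write $K_i$ for $C_{\{i\}}$, $\Box_G$ for $\neg\Diamond_G\neg$, and $\top$ for a fixed tautology. For a word $w=i_1\dots i_k$, $K_w$ stands for $K_{i_1}\cdots K_{i_k}$ and $\Set(w)$ for $\{i_1,\dots,i_k\}$.

A \dfn{path} is a sequence of players in which any two consecutive ones lie in a common hyperarc. Following one of the equivalent definitions of \citet{Fag83}, we call $H$ \dfn{$\gamma$-cyclic} if there are hyperarcs $X,Y$ with $X\cap Y\neq\emptyset$ and a path from $X\setminus Y$ to $Y\setminus X$ that has no player in $X\cap Y$. Otherwise $H$ is \dfn{$\gamma$-acyclic}.

A \dfn{cell} is a singleton group or a non-empty intersection of one or more hyperarcs. Non-empty intersections of cells are cells. A cell $E$ is a \dfn{child} of a cell $F$, and $F$ a \dfn{parent} of $E$, if $E\subsetneq F$ and no cell lies strictly between them. The \dfn{diagram} is the undirected graph that joins each cell to its children. The following is known \citep{Fag83}, and we include a proof for completeness.

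\begin{lemma}
\label{lem:forest}
If $H$ is $\gamma$-acyclic, then the diagram is a forest.
\end{lemma}
\begin{proof}
Suppose that it has a cycle. Let $E$ be a cell of least size on the cycle. Its two neighbours $F,F'$ on the cycle are parents of $E$. Every other cell on the cycle has a player outside $E$. Choosing one in each gives a path from $F\setminus E$ to $F'\setminus E$ that avoids $E$.

Since $F\not\subseteq F'$, some hyperarc $Y$ contains $F'$ but not $F$. Then $Y\cap F=E$, so the path starts outside $Y$. Stop it at its first player $c$ in $Y$. We have $c\notin F$, so some hyperarc $X\supseteq F$ omits $c$. Now $E\subseteq X\cap Y$, and the path leads from $X\setminus Y$ to $Y\setminus X$ and avoids $X\cap Y$.
\end{proof}

Hence, if $H$ is $\gamma$-acyclic, the cells between two cells $E\subseteq F$ form a chain, and the children of a non-singleton cell partition it.

\section{Following a protocol}
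\label{sec:protocol}

We first show that in a $\gamma$-acyclic structure views can be combined freely along the diagram, whatever the protocol is.

\begin{lemma}
\label{lem:glue}
Let $H$ be $\gamma$-acyclic and $\Sys$ a system. Let $T$ be a set of cells that meets each component of the diagram in a connected or empty set. For $G\in T$ let $v_G$ be an occurring $G$-view, with $v_E|F=v_F$ whenever $E,F\in T$ and $E$ is a child of $F$. Then some $h\in\Sys$ has $h_G=v_G$ for all $G\in T$.
\end{lemma}
\begin{proof}
Extend the family to all cells by moving outwards in the forest. At a parent take the restriction of the current view, and at a child take any occurring view over it. On components that miss $T$, use the views of any history.

We now use induction on the total number of messages in the views. If there are none, take $h=(\bigcup_i V_i,\varepsilon)$. Otherwise, for each cell $G$ whose view contains a message, let $\lambda(G)$ be the hyperarc of the last one. The views of all cells between $G$ and $\lambda(G)$ end in that same message. So each non-empty class $\lambda^{-1}(A)$ is connected and contains $A$. Also, if $\lambda$ is defined at a cell, then it is defined at its children.

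Contract each class to a point and direct the edges between classes from parent to child. This gives a finite oriented forest, which has a sink $\lambda^{-1}(A)$. Thus the views of all cells inside $A$ end in the same message $m=(i,A,\kappa)$. Remove it from these views. The shorter views still occur and agree, so they are the views of some $h\in\Sys$. Since the view $h_im$ occurs, locality gives $hm\in\Sys$.
\end{proof}

\begin{corollary}
\label{cor:two}
Let $H$ be $\gamma$-acyclic, let $E,E'$ be cells inside a common hyperarc, and let $F$ be the least cell containing both. In any system, if an $E$-view $u$ and an $E'$-view $u'$ occur and $u|F=u'|F$, then some history has both views.
\end{corollary}
\begin{proof}
The chains from $E$ to $F$ and from $E'$ to $F$ meet only in $F$. Apply Lemma~\ref{lem:glue} to their union.
\end{proof}

This determines common knowledge completely.

\begin{theorem}
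\label{thm:ck}
Let $H$ be $\gamma$-acyclic. In every system and for every group $G$,
\[
h\sim_G g \quad\text{iff}\quad h_G=g_G .
\]
If $G$ is contained in a hyperarc and $\Set(w)=G$, then $C_G\varphi$ is equivalent to $K_w\varphi$ for every $\varphi$.
\end{theorem}
\begin{proof}
We may assume $|G|\ge2$. Each $\sim_i$ with $i\in G$ preserves the $G$-view, which gives one direction.

If $G$ lies in no hyperarc, then the last message of any history is hidden from some member of $G$. So every history is $\sim_G$-related to one without messages. Any two of the latter are related by $\sim_i\circ\sim_j$ for distinct $i,j\in G$. Hence $\sim_G$ relates all histories.

Otherwise let $F$ be the least cell containing $G$. The same hyperarcs contain $F$ and $G$, so $h_F=h_G$. Choose $i,j\in G$ in different children of $F$. Then $F$ is the least cell containing $i$ and $j$. If $h_G=g_G$, Corollary~\ref{cor:two} gives $f$ with $h\sim_i f\sim_j g$. Thus $\sim_G$ equals $\sim_i\circ\sim_j$, and by symmetry also $\sim_j\circ\sim_i$. The last claim follows by reflexivity, since $w$ contains both $i$ and $j$.
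\end{proof}

\begin{corollary}
\label{cor:regular}
If $H$ is $\gamma$-acyclic and $\Sys$ is finite-state, then the histories satisfying a given formula form an effectively regular set. In particular, $h\vDash\varphi$ is decidable.
\end{corollary}
\begin{proof}
Use induction on $\varphi$. Let $R$ be the set of histories satisfying $\psi$, and let $e$ be the word homomorphism $h\mapsto h_G$. Then $\neg C_G\neg\psi$ defines $\Sys\cap e^{-1}(e(R))$. The formula $\Diamond_G\psi$ defines the right quotient of $R$ by the sequences of messages with senders in $G$.
\end{proof}

We now show that all of this fails in every $\gamma$-cyclic structure. A \dfn{bypass} consists of distinct players $i,j$ in a common hyperarc, a path $i=i_0,\dots,i_k=j$, and hyperarcs $A_l\supseteq\{i_{l-1},i_l\}$ for $1\le l\le k$, none of which contains both $i$ and $j$.

\begin{lemma}
\label{lem:bypass}
Every $\gamma$-cyclic hypergraph has a bypass.
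\end{lemma}
\begin{proof}
Choose $X$, $Y$ and a path $a_0,\dots,a_q$ as in the definition, with $q$ as small as possible. Let $b\in X\cap Y$, and let $B_l$ be a hyperarc containing $a_{l-1}$ and $a_l$. If $q=1$, then $a_0,b,a_1$ with the hyperarcs $X,Y$ is a bypass.

Let $q\ge2$. By minimality, $a_q$ is the only player of the path in $Y$. Suppose that some $B_l$ contains both $a_0$ and $b$. By minimality, $l=1$ and $a_q\notin B_1$. But then $B_1$, $Y$ and $a_1,\dots,a_q$ form a shorter witness of $\gamma$-cyclicity. So there is no such $B_l$, and $a_0,\dots,a_q,b$ with $B_1,\dots,B_q,Y$ is a bypass.
\end{proof}

\begin{theorem}
\label{thm:undec}
Let $H$ be $\gamma$-cyclic. There are a finite-state system, a group $G=\{i,j\}$ inside a hyperarc, and a fact $p$ such that
\begin{enumerate}[(a)]
\item it is undecidable whether a given history satisfies $C_Gp$;
\item some history satisfies $C_Gp$ and has the same $G$-view as a history in which $p$ is false;
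\item for each word $w$ over $G$, some history satisfies $K_wp\wedge\neg C_Gp$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a shortest bypass and a hyperarc $Z\supseteq\{i,j\}$. Then $k\ge2$, the players $i_l$ are distinct, and so are the hyperarcs $A_1,\dots,A_k,Z$. Among the $A_l$, only $A_1$ contains $i$ and only $A_k$ contains $j$. Let $p\in\At_{i_1}$.

Fix a deterministic Turing machine with a one-way infinite tape and an undecidable halting problem. Write its configurations as words, and let $T(x)\in\mathbb N\cup\{\infty\}$ be the number of steps it makes from $x$. Call $(x,y)$ \emph{admissible} if $y$ is $x$ or the successor of $x$. A finite automaton can check this while reading the letters of $x$ and $y$ alternately. The protocol is as follows.
\begin{itemize}
\item Player $i_1$ spells out an admissible pair $(x,y)$ in this alternating way, sending the letters of $x$ to $A_1$ and those of $y$ to $A_2$. He then sends $\#$ to $A_2$ and stops. If $p$ is false, he must choose $x$ with $T(x)=0$.
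\item For $2\le l<k$, player $i_l$ repeats to $A_{l+1}$ each symbol sent to $A_l$. If another symbol arrives before he has done so, he is silent from then on.
\item After $\#$ has been sent to $A_k$, player $j$ may send \emph{ok} to $Z$, once.
\end{itemize}
Nothing else is sent. This defines a finite-state system.

Call a history \emph{complete} if it contains \emph{ok}. Both $i$ and $j$ see whether this is so. A complete history determines an admissible pair $(x,y)$. In it $i$ hears exactly $x$ and \emph{ok}, and $j$ hears exactly $y\#$ and \emph{ok}. So $\sim_i$ preserves $x$ and $\sim_j$ preserves $y$. Each such step preserves finiteness of $\min(T(x),T(y))$ and lowers this number by at most one.

Let $h^x$ be a complete history with valuation $\{p\}$ and pair $(x,x)$. By the above, $h^x\vDash K_wp$ whenever $|w|<T(x)$. On the other hand, let $T(x)$ be finite. Following the computation through the pairs $(x,x),(x,x'),(x',x'),\dots$ we reach a halting configuration, where $p$ can be made false unnoticed by $i$. So $h^x\vDash C_Gp$ iff $T(x)=\infty$.

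This proves (a). It proves (b), since all complete histories have the same $G$-view. It proves (c), since the finite values of $T$ are unbounded.
\end{proof}

\section{Saying what one knows}
\label{sec:honest}

From now on a content is a formula or a report. A \dfn{report} of player $i$ is a finite non-empty set of $i$-views, and it means `my view is one of these'. A report with one element thus forwards everything the sender has seen. Messages and views are generated by simultaneous induction, so they are finite expressions, and a report is larger than each view it lists.

An \dfn{honest model} is a set $\Sys$ of histories that contains every $(V,\varepsilon)$ and in which
\begin{align}
h(i,A,\varphi)\in\Sys &\quad\text{iff}\quad h\in\Sys \text{ and } h\vDash K_i\varphi, \label{eq:formula}\\
h(i,A,L)\in\Sys &\quad\text{iff}\quad h\in\Sys,\ h_i\in L, \text{ and all views in } L \text{ occur}, \label{eq:report}
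\end{align}
for all $i\in A\in H$, formulas $\varphi$ and reports $L$. The last condition in \eqref{eq:report} only keeps impossible views out of reports. Truth in \eqref{eq:formula} is evaluated in $\Sys$ itself. Every honest model is a system.

No formula can name a message, so none can refer to itself. Nevertheless a cycle produces a paradox.

\begin{theorem}
\label{thm:paradox}
If $H$ is $\gamma$-cyclic, then no system satisfies \eqref{eq:formula}. In particular, there is no honest model.
\end{theorem}
\begin{proof}
Suppose that $\Sys$ does. Take $X,Y$ and a path from $a\in X\setminus Y$ to $c\in Y\setminus X$ as in the definition. The path lies in $J=N\setminus(X\cap Y)$. Let $b\in X\cap Y$ and $p\in\At_b$, and put
\[
\eta=\Diamond_JK_ap,\qquad \psi=K_a\Box_N(p\to\eta),\qquad \sigma=K_c(p\vee\psi).
\]

Call a formula \emph{stable} if its truth is preserved when a history is extended within $\Sys$. Facts, negated facts and formulas $\Box_N\chi$ are stable, and so are disjunctions of stable formulas. If $\chi$ is stable, then so is $K_i\chi$, because a history whose $i$-view extends $h_i$ has a prefix with $i$-view $h_i$. So $\psi$, $p\vee\psi$, $\sigma$ and $p\to\sigma$ are stable. By \eqref{eq:formula}, a stable formula holds in every history in which it has been sent. So it is then known to all its recipients.

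\smallskip\noindent
\emph{Step 1: $p\wedge\sigma\to\eta$ holds everywhere.}
Let $h\vDash p\wedge\sigma$. Player $c$ knows $p\vee\psi$, so this formula can be passed along the path to $a$. Only players in $J$ speak, and the resulting history $h'$ satisfies $K_a(p\vee\psi)$. If $h'\vDash\psi$, then $h'\vDash\eta$, and so $h\vDash\eta$. Otherwise $\psi$, which begins with $K_a$, fails in every history with the view $h'_a$. Then $h'\vDash K_ap$, and again $h\vDash\eta$.

\smallskip\noindent
\emph{Step 2: two messages justify each other.}
Let
\[
\alpha=(b,X,p\to\sigma),\qquad \beta=(b,Y,p\vee\psi).
\]
Every history containing $\beta$ satisfies $\sigma$. So $b$ may send $\alpha$ once he has sent $\beta$. Every history containing $\alpha$ satisfies $K_a\Box_N(p\to\sigma)$, and hence $\psi$ by Step~1. So $b$ may send $\beta$ once he has sent $\alpha$. He may begin with $\beta$ if $p$ is true, and with $\alpha$ if $p$ is false. Therefore $\Sys$ contains
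\[
h=(\{p\},\beta\alpha)\quad\text{and}\quad g=(\emptyset,\alpha\beta).
\]

\noindent
\emph{Step 3: the contradiction.}
By Step~1, $h\vDash\eta$. So the players in $J$ can continue $h$ in such a way that $a$ knows $p$. None of them owns $p$ or hears both $\alpha$ and $\beta$, so each has the same view in $h$ and in $g$. By locality they can continue $g$ with the same messages. Player $a$ cannot distinguish the two results, and $p$ is false in the second.
\end{proof}

For the converse, one might expect that without cycles condition \eqref{eq:formula} is simply a well-founded recursion. It is not.

\begin{example}
\label{ex:poor}
Take $H=\{ab,bc\}$ and $p\in\At_b$. Suppose that the only message in existence is $(b,\{a,b\},p\wedge K_c\neg K_ap)$. If it can ever be sent, then $c$ always considers it possible that $a$ knows $p$, so its content is always false. If it can never be sent, then $b$ knows its content whenever $p$ is true. So \eqref{eq:formula} has no solution for this vocabulary.
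\end{example}

The difficulty disappears if $b$ has some other way of revealing $p$. Our proof develops this observation. We show that in a $\gamma$-acyclic structure reports can imitate the effect of any message, to any given depth. Consequently, what a player knows does not depend on the meaning of the messages he has not heard.

Until the end of the proof of Theorem~\ref{thm:exist}, let $H$ be $\gamma$-acyclic. Call a system \dfn{open} if it satisfies \eqref{eq:report} and every player can always send $\top$ to each of his hyperarcs. Nothing is assumed about other formulas.

In a given system, we define the \dfn{$n$-type} $\tau_n(v)$ of an occurring view $v$ of a cell $G$, by induction on $n$ and then on $|G|$.
\begin{itemize}
\item If $G=\{i\}$, then $\tau_0(v)$ is a constant, and $\tau_{n+1}(v)$ consists of $V_i$ and of $\tau_n(v|F)$ for every cell $F\ni i$.
\item Otherwise $\tau_n(v)$ has one \dfn{component} for each child $E$ of $G$, namely
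\[
\{\tau_n(u)\mid u \text{ is an occurring $E$-view over } v\}.
\]
\end{itemize}
Each cell has finitely many $n$-types, and just one $0$-type. For $n\ge1$ and any cell $F\supseteq G$, including $G$ itself, the type $\theta=\tau_n(v)$ determines $\tau_{n-1}(v|F)$: descend through the components to a singleton and read it off. We denote this type by $\theta[F]$.

Next we describe what a message from $i$ to $A$ reveals. Its \dfn{spine} is the chain
\[
\{i\}=G_0\subsetneq G_1\subsetneq\dots\subsetneq G_d=A
\]
of all cells between $\{i\}$ and $A$. An \dfn{$n$-profile} for $G_0$ is an $n$-type of $G_0$, which we also call its type. For $s\ge1$, an $n$-profile for $G_s$ of type $\theta$ is a pair $(\theta,Q)$. Here $\theta$ is an $n$-type of $G_s$, and $Q$ is a non-empty set of $n$-profiles for $G_{s-1}$ whose types lie in the $G_{s-1}$-component of $\theta$. The elements of $Q$ are the \dfn{branches} of the profile. An $n$-profile is \dfn{reduced} to an $(n-1)$-profile by lowering every type in it by one level.

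Let $L$ be a set of occurring $i$-views. A $G_s$-view $u$ is \dfn{live} for $L$ if some member of $L$ lies over it. For live $u$ we define a profile by $\pi_n(u,L)=\tau_n(u)$ if $s=0$, and otherwise
\[
\pi_n(u,L)=\bigl(\tau_n(u),\ \{\pi_n(u',L)\mid u' \text{ is a live $G_{s-1}$-view over } u\}\bigr).
\]

For $m=(i,A,\kappa)$, let $L_m$ be the set of occurring $i$-views at which $m$ can be sent. Let $v$ be an occurring view of a cell $G\subseteq A$, and let $G_t$ be the first cell of the spine that contains $G$. By Corollary~\ref{cor:two},
\begin{equation}
\label{eq:live}
vm \text{ occurs}\quad\text{iff}\quad v|G_t \text{ is live for } L_m .
\end{equation}
In that case we put, for $n\ge1$,
\[
\mu_n(v,m)=\bigl(i,A,\tau_n(v),(P_s)_{t\le s\le d}\bigr),\qquad
P_s=\begin{cases}\pi_n(v,L_m) & \text{if } G_s=G,\\ \pi_{n-1}(v|G_s,L_m) & \text{otherwise.}\end{cases}
\]
A \dfn{move} from an $n$-type $\theta$ of $G$ is any tuple $(i,A,\theta,(P_s)_{t\le s\le d})$, with $G\cup\{i\}\subseteq A\in H$, such that
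\begin{itemize}
\item $P_s$ is a profile for $G_s$, of type $\theta$ if $G_s=G$ and of type $\theta[G_s]$ otherwise;
\item for $s<d$, the profile $P_s$, reduced to level $n-1$ if necessary, is a branch of $P_{s+1}$.
\end{itemize}
Clearly $\mu_n(v,m)$ is a move from $\tau_n(v)$. The finitely many moves from $\theta$ can be listed without knowing the system.

\begin{lemma}
\label{lem:core}
In every open system the following hold for all $n\ge1$ and all occurring views $v$ of a cell $G$. The algorithms do not depend on the system.
\begin{enumerate}[(a)]
\item If $v$ contains no message, then $\tau_n(v)$ can be computed from $v$.
\item If $vm$ occurs, then $\tau_n(vm)$ can be computed from $\mu_n(v,m)$.
\item If $m$ sends $\top$ to a hyperarc containing $G$, then $\tau_n(vm)=\tau_n(v)$.
\item Every move from $\tau_n(v)$ is $\mu_n(v,m)$ for some $m$ such that $vm$ occurs.
\end{enumerate}
\end{lemma}
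\begin{proof}
We use induction on $n$ and then on $|G|$. Since $0$-types are constant, they need no attention.

\smallskip\noindent
\emph{Parts (a)--(c) for $G=\{j\}$.}
Parts (a) and (c) follow at once from level $n-1$. For (b), let $m$ be sent to $A$ and let $F\ni j$ be a cell. If $F\not\subseteq A$, then $m$ leaves the $F$-view unchanged. If $F\subseteq A$ and $n\ge2$, then $\mu_{n-1}(v|F,m)$ is obtained from $\mu_n(v,m)$ by reduction, and it yields the new $(n-1)$-type of $F$.

\smallskip\noindent
\emph{Parts (a)--(c) for $|G|\ge2$.}
Fix a child $E$ of $G$. Call a message \emph{hidden} if its hyperarc contains $E$ but not $G$. By (b) and (d) for $E$, the $n$-types that arise from an $E$-view $u$ by one hidden message depend only on $\tau_n(u)$, and can be computed from it. Let $\mathit{cl}$ denote closure under this relation on $n$-types.

If $v$ is empty, the $E$-views over $v$ are those reached by hidden messages from $E$-views without messages. Applying $\mathit{cl}$ to the types of the latter gives (a).

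The $E$-views over $vm$ are those reached by hidden messages from the occurring views $um$ with $u$ over $v$. So the $E$-component of $\tau_n(vm)$ is
\begin{equation}
\label{eq:update}
\mathit{cl}\,\{\tau_n(um)\mid u \text{ is an $E$-view over } v \text{ and } um \text{ occurs}\}.
\end{equation}
By (b) for $E$, it suffices to recover the moves $\mu_n(u,m)$ of these $u$ from $\mu_n(v,m)$. The cells between $E$ and $A$ form a chain. So the cells of the spine that properly contain $E$ are those that contain $G$. Their $(n-1)$-profiles are the same for all $u$, and $\mu_n(v,m)$ provides them. If $i\in E$, then $E$ and $G$ are consecutive cells of the spine, and the profiles $\pi_n(u,L_m)$ are exactly the branches of $\pi_n(v,L_m)$. If $i\notin E$, then by \eqref{eq:live} $um$ occurs for every occurring $u$ over $v$, so $\tau_n(u)$ ranges over the $E$-component of $\tau_n(v)$. This proves (b).

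If $m$ sends $\top$, then by (c) for $E$ the set \eqref{eq:update} is the closure of the $E$-component of $\tau_n(v)$. That component is already closed, which proves (c).

\smallskip\noindent
\emph{Part (d).}
Fix a move $(i,A,\tau_n(v),(P_s)_{t\le s\le d})$. We first note that views can be \emph{duplicated}. Let $1\le s<d$. Since $G_s$ is an intersection of hyperarcs, some hyperarc contains $G_s$ but not $G_{s+1}$. Repeatedly sending $\top$ to it turns an occurring $G_s$-view into infinitely many occurring views over the same $G_{s+1}$-view. By the induction hypothesis for (c), they have the same $(n-1)$-type, and also the same $n$-type if $G_s\subsetneq G$.

Now let $k=n-1$, or let $k=n$ and $G_s\subseteq G$. We claim:
\begin{quote}
$(*)$ If $u$ is an occurring $G_s$-view and $P$ is a $k$-profile of type $\tau_k(u)$, then $P=\pi_k(u,L)$ for some finite non-empty set $L$ of occurring $i$-views over $u$.
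\end{quote}
For $s=0$ take $L=\{u\}$. For $s\ge1$, choose for each branch of $P$ an occurring $G_{s-1}$-view over $u$ that has the type of the branch. These views can be chosen distinct. For $s=1$ their types differ, and for $s\ge2$ we can duplicate. Apply $(*)$ to each of them and take the union of the resulting sets.

We construct sets $L_t\subseteq\dots\subseteq L_d$ such that $L_s$ lies over $v|G_s$ and gives it the profile $P_s$. The set $L_t$ is provided by $(*)$. Given $L_s$, the view $v|G_s$ already accounts for one branch of $P_{s+1}$. For the remaining branches choose views over $v|G_{s+1}$ as before, distinct from each other and from $v|G_s$. Apply $(*)$ to them and add the resulting sets to $L_s$. This gives $L_{s+1}$. No new view lies over $v|G_s$, so the earlier profiles are unchanged.

Finally let $m=(i,A,L_d)$. By \eqref{eq:report} we have $L_m=L_d$. By \eqref{eq:live} the view $vm$ occurs, and $\mu_n(v,m)$ is the given move.
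\end{proof}

For a history $h$ write $\tau_n(h)=(\tau_n(h_j))_{j\in N}$. Let $L_{i,\varphi}$ be the set of occurring $i$-views at which $K_i\varphi$ holds.

\begin{lemma}
\label{lem:truth}
From a formula $\varphi$ one can compute $r\ge1$ such that the following hold in every open system for all $n\ge r$. The algorithms do not depend on the system.
\begin{enumerate}[(a)]
\item Whether $h\vDash\varphi$ can be decided from $\tau_n(h)$.
\item If $u$ is an occurring view of a cell on a spine that starts at $i$, then from $\tau_n(u)$ one can decide whether $u$ is live for $L_{i,\varphi}$, and if so compute $\pi_n(u,L_{i,\varphi})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with two observations.

First, let $m$ be sent by $i$ to $A$. For $j\in A$, the move $\mu_n(h_j,m)$ is determined by $\tau_n(h_j)$ and $\mu_n(h_i,m)$. So by Lemma~\ref{lem:core}(b) and (d), we can compute from $\tau_n(h)$ all vectors $\tau_n(hm)$ that arise by one message of $i$. Iterating, we obtain all vectors that a given group can reach by talking. Starting from Lemma~\ref{lem:core}(a), we also obtain $\Omega_n=\{\tau_n(g)\mid g\in\Sys\}$.

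Second, let $\ell$ be the number of cells, and let $v$ be an occurring view of a cell $F$. Then $\{\tau_n(g)\mid g\in\Sys,\ g_F=v\}$ can be computed from $\tau_{n+\ell}(v)$. To do so, move outwards from $F$ in the diagram and assign types to cells, losing one level at each step. From a cell with type $\theta$, give a parent $F'$ the type $\theta[F']$. Give a child $E$ the type $\theta'[E]$, for any $\theta'$ in the $E$-component of $\theta$. Every history $g$ with $g_F=v$ yields such an assignment. Conversely, every assignment can be followed step by step with occurring views, so it comes from a history by Lemma~\ref{lem:glue}. By the same lemma, the players in the other components of the diagram independently take their types from any vector in $\Omega_n$.

Now (a) follows by induction on $\varphi$. Facts are determined by $1$-types, and connectives are immediate. The first observation handles $\Diamond_G$. It also handles $C_G$ when $|G|\ge2$ and $G$ is in no hyperarc, since $\sim_G$ then relates all histories. For any other $G$, Theorem~\ref{thm:ck} shows that $\sim_G$ is equality of $F$-views, where $F$ is the least cell containing $G$. So the second observation applies.

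Taking $F=\{i\}$, we see that membership of an $i$-view in $L_{i,\varphi}$ can be decided from its $n$-type for all large $n$. Part (b) follows by induction along the spine.
\end{proof}

\begin{theorem}
\label{thm:exist}
If $H$ is $\gamma$-acyclic, then there is exactly one honest model. It is decidable whether a given history belongs to it and satisfies a given formula. The same holds if the formulas used as contents are restricted to any decidable set containing $\top$.
\end{theorem}
\begin{proof}
The argument is the same for every such set of formulas.

\smallskip\noindent
\emph{Uniqueness and decidability.}
An honest model is open. We decide whether a view of a cell occurs in it, and compute its $n$-type for any given $n$, by recursion on the size of the view. The procedure does not depend on the model.

Views without messages occur, and Lemma~\ref{lem:core}(a) gives their types. Consider $vm$, which can occur only if $v$ does. If $m=(i,A,\varphi)$, then $L_m=L_{i,\varphi}$. By \eqref{eq:live} and Lemma~\ref{lem:truth}(b), sufficiently high types of the smaller views $v|G_s$ tell us whether $vm$ occurs, and give $\mu_n(v,m)$. If $m=(i,A,L)$, then $L_m$ is $L$ or empty, according to whether all views in $L$ occur. These views and their restrictions are smaller than $vm$, so again we can decide occurrence and compute $\mu_n(v,m)$. In both cases Lemma~\ref{lem:core}(b) gives $\tau_n(vm)$.

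By locality, a history belongs to a system iff the views of all players in it occur. So the model is unique and decidable, and truth is decidable by Lemma~\ref{lem:truth}(a).

\smallskip\noindent
\emph{Existence.}
We define open systems $\Sys_0,\Sys_1,\dots$, writing $L^k_{i,\varphi}$ for the set $L_{i,\varphi}$ of $\Sys_k$. Let $\Sys_k$ be the least set that contains every $(V,\varepsilon)$ and is closed under appending
\begin{itemize}
\item messages with content $\top$;
\item reports that list the sender's view and list only views occurring in $\Sys_k$;
\item if $k\ge1$, messages $(i,A,\varphi)$ when the sender's view is in $L^{k-1}_{i,\varphi}$.
\end{itemize}
We prove by induction on $k$:
\begin{quote}
$(I_k)$ $\Sys_k\subseteq\Sys_{k+1}$, and every view of a cell that occurs in $\Sys_k$ has the same types in both systems.
\end{quote}
The inclusion is clear for $k=0$. For $k\ge1$ it holds because $(I_{k-1})$ and Lemma~\ref{lem:truth} give $L^{k-1}_{i,\varphi}\subseteq L^k_{i,\varphi}$.

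For the $n$-types of views of a cell $G$ we use a further induction on $n$, then on $|G|$, then on the length of the view. Level $0$ is trivial, and singleton cells follow from level $n-1$. Empty views and views ending in $\top$ are covered by Lemma~\ref{lem:core}(a) and (c). For any other view $vm$ occurring in $\Sys_k$, it suffices by Lemma~\ref{lem:core}(b) to show that $\mu_n(v,m)$ is the same in both systems.

This move is built from $\tau_n(v)$, from $n$-types of live views of cells smaller than $G$, and from $(n-1)$-types of live views. By the inner induction, these types agree in the two systems for all views that occur in $\Sys_k$. If $m$ is a report $L$, then all views in $L$ occur in $\Sys_k$. So $L_m=L$ in both systems, and we are done.

Let $m=(i,A,\varphi)$ with $\varphi\ne\top$. Then $k\ge1$. The set $L_m$ is $L^{k-1}_{i,\varphi}$ in $\Sys_k$ and $L^k_{i,\varphi}$ in $\Sys_{k+1}$. Let $u=v|G_s$ with $t\le s\le d$, and let $e\in\{n-1,n\}$ be the level of its profile in the move. Since $u$ is live for $L^{k-1}_{i,\varphi}$, it occurs in $\Sys_{k-1}$. Using a superscript for the system in which types are taken, we have
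\[
\pi_e^{k+1}(u,L^k_{i,\varphi})
=\pi_e^{k}(u,L^k_{i,\varphi})
=\pi_e^{k-1}(u,L^{k-1}_{i,\varphi})
=\pi_e^{k}(u,L^{k-1}_{i,\varphi}).
\]
The first equality holds by the inner induction, and the third by $(I_{k-1})$. For the second, Lemma~\ref{lem:truth}(b) computes both sides in the same way from a sufficiently high type of $u$, and by $(I_{k-1})$ this type is the same in $\Sys_{k-1}$ and $\Sys_k$. So the two moves agree, which proves $(I_k)$.

The union $\Sys=\bigcup_k\Sys_k$ is an open system. A view occurring in $\Sys_k$ has the same types in $\Sys$. This follows by induction on $n$ and $|G|$, since each component of a type in $\Sys$ is the union of the corresponding components in $\Sys_k,\Sys_{k+1},\dots$, which are all equal. By Lemma~\ref{lem:truth}, the set $L_{i,\varphi}$ of $\Sys$ is therefore $\bigcup_kL^k_{i,\varphi}$. These are exactly the views at which $\Sys$ allows $(i,A,\varphi)$. So $\Sys$ is honest.
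\end{proof}

Call $H$ \dfn{linear} if any two hyperarcs share at most one player. For such structures, which include all graphs, reports are not needed. A \dfn{plain honest model} is a system in which all contents are formulas and \eqref{eq:formula} holds for all formulas.

\begin{theorem}
\label{thm:plain}
A linear hypergraph has a plain honest model iff it is $\gamma$-acyclic. The model is then unique, and membership and truth in it are decidable.
\end{theorem}
\begin{proof}
Necessity is Theorem~\ref{thm:paradox}. Let $H$ be linear and $\gamma$-acyclic. Then every spine has $d\le1$.

Each type $\theta$ is defined, in all systems, by a formula $\chi_\theta$. For a singleton, use a conjunction of facts, negated facts and formulas for lower types. For a larger cell $F$, Theorem~\ref{thm:ck} allows us to describe each component $\Theta$ by
\[
C_F\bigvee_{\theta'\in\Theta}\chi_{\theta'}\ \wedge\ \bigwedge_{\theta'\in\Theta}\neg C_F\neg\chi_{\theta'} .
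\]
So whenever \eqref{eq:formula} holds, a move with $d=1$ is realized by sending the disjunction of the formulas for the branches of $P_1$. A move with $d=0$ is realized by $\top$. This proves Lemma~\ref{lem:core}(d) without reports. Hence Lemmas~\ref{lem:core} and~\ref{lem:truth} apply to plain honest models, and uniqueness and decidability follow as before.

For existence, let $\Sys$ be the honest model and $\Sys'$ the system of its histories without reports. Given $g\in\Sys$, let $n$ exceed the bounds $r$ of all formulas sent in $g$. Go through $g$ from left to right, keeping the formula messages and replacing each report by a formula that realizes the same move of its sender. The vector of $n$-types stays the same as in $g$ at every step. Indeed, for a message that is kept, the sender's $n$-type determines both that it is allowed and which move it makes. We obtain $g'\in\Sys'$ with $\tau_n(g')=\tau_n(g)$, differing from $g$ only in the contents that were reports.

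Let $h\in\Sys'$. If $g_G=h_G$, then also $g'_G=h_G$. If $g$ extends $h$ by messages from $G$, then so does $g'$. Since $n$ can be arbitrarily large, Lemma~\ref{lem:truth}(a) and Theorem~\ref{thm:ck} show that witnesses for $\neg C_G\neg\varphi$ and $\Diamond_G\varphi$ at $h$ can be found in $\Sys'$. By induction on formulas, truth at $h$ is the same in $\Sys'$ and $\Sys$. So $\Sys'$ satisfies \eqref{eq:formula}.
\end{proof}

We can now collect our results.

\begin{theorem}
\label{thm:main}
For every hypergraph $H$ the following are equivalent:
\begin{enumerate}[(i)]
\item $H$ is $\gamma$-acyclic;
\item $H$ has an honest model;
\item $H$ has exactly one honest model, and membership and truth in it are decidable;
\item in every system and for every group $G$, $h\sim_G g$ iff $h_G=g_G$;
\item in every system, $C_G\varphi$ is equivalent to $K_w\varphi$ whenever $G=\Set(w)$ is contained in a hyperarc;
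\item in every finite-state system, $h\vDash\varphi$ is decidable.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:exist} gives (i)$\Rightarrow$(iii), trivially (iii)$\Rightarrow$(ii), and Theorem~\ref{thm:paradox} gives (ii)$\Rightarrow$(i). By Theorem~\ref{thm:ck} and Corollary~\ref{cor:regular}, (i) implies (iv), (v) and (vi). By Theorem~\ref{thm:undec}, each of these implies (i).
\end{proof}

\section{Conclusions and related work}
\label{sec:related}

One condition on the hypergraph decides both whether common knowledge is simple under every protocol and whether honest talk about knowledge and achievement is consistent.

Our framework is that of \citet{AWZ09}, with one change. They use sets of messages, while we use sequences, because an epistemic statement can cease to be true. They show that common knowledge reduces to a single word of knowledge operators for positive formulas, when players tell only their own facts. Condition (v) of Theorem~\ref{thm:main} identifies the structures in which, for groups inside a hyperarc, this holds for all formulas and all protocols. They also ask what difference it makes that the hypergraph is commonly known, and represent an unknown hypergraph by the complete one. With three or more players the complete hypergraph is $\gamma$-cyclic. So honest talk in our sense has a unique model on a commonly known tree, and none if the network is unknown in their sense.

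The operator $\Diamond_N$ corresponds to the communication modality of \citet{PP07}, whose messages are propositional. \citet{SA11} study emails that contain earlier emails, but treat the added contents as abstract notes. \citet{NT15} axiomatize the effect of separation in a communication graph on knowledge.

Honest messages with epistemic contents appear in \citet{FHV92}, where communication proceeds in synchronous rounds. Condition \eqref{eq:formula} is a knowledge-based program in the sense of \citet{FHMV97}. They show that such programs may have no implementation or several, and give sufficient conditions for uniqueness, notably for synchronous systems with tests about the past. Example~\ref{ex:poor} is of the kind familiar from their work.

The closest predecessor of Section~\ref{sec:honest} known to us is \citet{KMS19}. They meet the same kind of circularity for announcements on an asynchronous public channel, and resolve it for finite tree-shaped initial models and for existential announcements. Their trees are Kripke models rather than networks. \citet{BDF22} obtain a well-founded semantics in which agents disregard announcements not yet received, so that their beliefs may be false. We keep truthful knowledge and unrestricted nesting in the contents, and characterize the networks on which a solution exists.

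The operator $\Diamond_G$ is modelled on group announcements \citep{ABDS10}. Letting a quantifier range over announcements that contain it is known to be circular already for public announcements \citep{DHK16}. The proof of Theorem~\ref{thm:paradox} is inspired by the impossibility theorem of \citet{BK06} for complete belief models. Here the freedom to say what one knows plays the part of completeness, and the cycle supplies the diagonal. On the positive side, our types are related to the $k$-trees of \citet{Mey98}, our moves resemble the refinements of \citet{BDFHP14}, and the last step of the existence proof is an elementary chain argument.

That common knowledge cannot be gained without an event shared by the group goes back to \citet{CM86} and \citet{HM90}. The case of Theorem~\ref{thm:ck} in which $G$ lies in no hyperarc is their argument. Undecidability of common knowledge with perfect recall in finite environments is due to \citet{Mey98}, and the use of two players' views to iterate a transduction also appears in \citet{BB18}. Theorem~\ref{thm:undec} and Corollary~\ref{cor:regular} determine which interaction structures permit this. Finally, Lemma~\ref{lem:glue} is an analogue, for sequences of messages, of the passage from local to global consistency in acyclic databases \citep{BFMY83}.

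\section{Extensions}
\label{sec:ext}

Our results leave several questions unanswered.
\begin{itemize}
\item The paradox uses the operators $\Diamond_G$. For contents without them, Theorem~\ref{thm:exist} shows that $\gamma$-acyclicity is sufficient for a unique honest model. We do not claim that it is necessary.
\item We removed reports only for linear hypergraphs. We do not know whether every $\gamma$-acyclic hypergraph has a plain honest model.
\item The number of $n$-types is bounded only by a tower of exponentials, so we obtain no elementary bound on the running time of our decision procedure. We have not proved a matching lower bound.
\item Every member of a hyperarc may speak in it. With members who only listen, or with blind copies, one would need a directed notion of acyclicity.
\end{itemize}

\end{document}
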